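\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{A percolation criterion for discarding\\ marginal log-linear parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Markov model of an acyclic directed mixed graph (ADMG) is described by marginal log-linear parameters attached to sets of vertices called heads. We determine how much can be lost by discarding some of the heads. We consider Markov distributions in which, within each head, variable $v$ is drawn from a given unconfounded mechanism with probability $1-s_v$. The parameters of any hereditary family of heads determine such a distribution up to a total variation error of $\theta$, the probability that some discarded head is open in site percolation with probabilities $s_v$. For every ADMG this bound is sharp over all finite state spaces, and refitting with the discarded parameters set to zero cannot improve on it in the worst case. For hidden variable distributions on bidirected grids and regular trees, with sufficiently large fixed state spaces, the order of interaction required jumps at the percolation threshold from logarithmic to polynomial in the number of variables. On binary chains with mechanisms bounded away from zero the higher-order parameters are exponentially small; nevertheless, replacing them by zero can leave no distribution at all.
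\end{abstract}

\section{Introduction}

Acyclic directed mixed graphs (ADMGs) record the conditional independences which survive when some variables in a generating process are hidden. For discrete data, \citet{er13} parametrized the resulting models using the marginal log-linear parameters of \citet{br02}. Their \emph{ingenuous} parametrization has one group of parameters for each \emph{head} of the graph. In a bidirected graph the heads are the connected sets of vertices, so a chain has quadratically many, and a grid or a regular tree has exponentially many. A large model is therefore usable only if most heads can be ignored.

\citet[Section 6]{er13} found that interactions of high order could be removed from several datasets with little loss of fit. They saw the same in data simulated from the process
\begin{equation}\label{eq:chain}
X_1 \leftarrow U_1 \rightarrow X_2 \leftarrow U_2 \rightarrow \cdots \leftarrow U_{n-1} \rightarrow X_n,
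\end{equation}
where $n=6$ and the $U_i$ are hidden. No algebraic constraint accounts for this in general: with unrestricted hidden variables, the margins of (\ref{eq:chain}) have the full dimension of the bidirected chain model \citep{evans18}. We ask for which graphs, and for what strength of confounding, the low-order parameters carry nearly all the information in the distribution.

\subsection{Main Results}

Suppose that each variable $X_v$, with probability $1-s_v$, ignores its hidden parents and follows a given baseline mechanism. Any mechanism bounded away from zero has this form, with a uniform baseline. We use only a consequence of this assumption which concerns the observed distribution, and call it having \emph{strength at most $s$}. The numbers $s_v$ need not be small.

Now choose a family of heads to retain. It must be \emph{hereditary}; in a bidirected graph this means that connected subsets of retained heads are retained. Declare each vertex $v$ to be \emph{open} with probability $s_v$, independently. Our main result is that for every ADMG,
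\begin{equation}\label{eq:main}
\sup\, d(P,P') \;=\; \Pr(\text{all the vertices of some discarded head are open}).
\end{equation}
Here $d$ is total variation distance. The supremum is over finite state spaces, baselines, and pairs of Markov distributions which have strength at most $s$ relative to that baseline and agree in all the retained parameters. The right hand side is also a lower bound on the worst-case error of the sparse model in which the discarded parameters vanish, however the other parameters are chosen.

In a bidirected graph, then, the order of interaction needed is the size of the largest open cluster. On a chain with $s_v=s<1$ this is $O(\log n)$. On grids and regular trees there is a phase transition, and we show that it occurs at the percolation threshold even for hidden variable distributions with a fixed, sufficiently large number of states.

Finally we show that a parameter may be almost redundant, and very small, and yet impossible to set to zero. For every large $r$ there is a binary process of the form (\ref{eq:chain}), with all conditional probabilities at least $10^{-4}$, such that no distribution in the chain model has its parameters up to order $r$ and zeros thereafter.

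Section \ref{sec:admg} sets out the background, and Section \ref{sec:strength} defines strength. The identity (\ref{eq:main}) is the subject of Section \ref{sec:main}, and the phase transitions of Section \ref{sec:thr}. Section \ref{sec:zero} concerns setting parameters to zero. The longer arguments are collected in Section \ref{sec:proofs}.

\section{ADMGs and Ingenuous Parameters}\label{sec:admg}

Let $(X_v)_{v\in V}$ be $n$ random variables with finite state spaces. We write $p_A$ for the marginal mass function of $X_A$ under $P$, and $d(P,Q)=\frac12\sum_x|p(x)-q(x)|$. For positive $P$, the marginal log-linear parameters are the terms of the expansion
\[
\log p_M(x_M)=\sum_{L\subseteq M}\lambda_L^M(x_L),
\]
in which $\lambda_L^M$ sums to zero over each of its arguments.

An ADMG $\G$ on $V$ has directed and bidirected edges, and no directed cycle. We write $\pa$ and $\an$ for parents and ancestors, counting each vertex among its own ancestors; $A$ is \emph{ancestral} if $\an(A)=A$. Throughout, the words \emph{connected} and \emph{component} refer to the bidirected edges of an induced subgraph. The components of $V$ are the \emph{districts}. Let $\M(\G)$ be the set of strictly positive distributions which satisfy $X_A\indep X_B\mid X_C$ whenever $A$ and $B$ are m-separated given $C$. We need two results of \citet{rich03}.
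\begin{enumerate}
\item[(M1)] Let $A$ be ancestral, let $v\in A$ have no child in $A$, and let $D$ be the component of $A$ containing $v$. If $P\in\M(\G)$, then $p(x_v\mid x_{A\setminus\{v\}})$ is a function of $x_{D\cup\pa(D)}$.
\item[(M2)] If a bidirected path inside $\an(A\cup B\cup C)$ joins $A$ to $B$, then $A$ and $B$ are not m-separated given $C$.
\end{enumerate}

\begin{definition}
A \emph{block} is a component $D$ of some ancestral set. Its \emph{head} $H$ consists of the vertices of $D$ with no proper descendant in $D$, and its \emph{tail} is $T=(D\cup\pa(D))\setminus H$. The \emph{ingenuous parameters} of $H$ are
\[
\Lambda_H=\{\lambda_L^{H\cup T} : H\subseteq L\subseteq H\cup T\}.
\]
\end{definition}

The block is recovered from its head as the component of $\an(H)$ containing $H$, so we denote it by $D_H$. These are the heads and tails of \citet{rich09}. No vertex of $H$ has a child in $\an(H)$, and each vertex of $T$ is a proper ancestor of some vertex of $H$. We also use Lemma 4.4 of \citet{er13}:
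\begin{enumerate}
\item[(M3)] The conditional distribution $p_{H|T}$ is determined by $\Lambda_H$ and the $(|H|-1)$-dimensional margins of the distributions $p_{H|T}(\cdot\mid x_T)$.
\end{enumerate}

The functions in the next lemma are the familiar district factors of \citet{tp02}.

\begin{lemma}\label{lem:kernel}
For $P\in\M(\G)$ there are positive functions $k_D(x_{D\cup\pa(D)})$, one for each block, with the following properties. Here $k_W$ is the product of $k_D$ over the components $D$ of $W$, and $H$ and $T$ are the head and tail of $D$.
\begin{enumerate}
\item[(i)] If $A$ is ancestral, then $p_A=k_A$.
\item[(ii)] If $B\subseteq H$, then the components of $D\setminus B$ are blocks and $\sum_{x_B}k_D=k_{D\setminus B}$. Moreover $p_{H|T}=k_D/k_{D\setminus H}$.
\item[(iii)] $k_D$ is determined by the parameters $\Lambda_{H'}$ of the heads $H'\subseteq D$.
\end{enumerate}
\end{lemma}

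\begin{proof}
Fix a topological order. For $v\in D$, let $D^v$ be the component of $\{w\in D:w\le v\}$ containing $v$, and put
\[
k_D=\prod_{v\in D}p\bigl(x_v\mid x_{(D^v\cup\pa(D^v))\setminus\{v\}}\bigr).
\]
The chain rule and (M1) give (i).

For (ii), take $A=\an(H)$. Then $A\setminus B$ is ancestral, and $x_B$ occurs in no factor of $p_A$ other than $k_D$. Comparing the factorizations of $p_A$ and $p_{A\setminus B}$ gives the sum. It also gives $p_A/p_{A\setminus H}=k_D/k_{D\setminus H}$, which depends only on $x_{H\cup T}$ and so equals $p_{H|T}$.

For (iii), use induction on $|D|$. The margins required in (M3) are $k_{D\setminus\{v\}}/k_{D\setminus H}$ for $v\in H$, and these involve only smaller blocks. Hence $p_{H|T}$ is determined, and so is $k_D=p_{H|T}\,k_{D\setminus H}$.
\end{proof}

\section{Strength of Confounding}\label{sec:strength}

A \emph{baseline} $\nu$ is a collection of conditional distributions $\nu_v(x_v\mid x_{\pa(v)})$, not necessarily positive. Let $s=(s_v)_{v\in V}$, where $0<s_v<1$.

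\begin{definition}\label{def:strength}
A distribution $P\in\M(\G)$ has \emph{strength at most $s$ relative to $\nu$} if, for each head $H$ and each $x_T$, the distribution $p_{H|T}(\cdot\mid x_T)$ can be generated in the following way. Draw $X_H$ from some distribution. Then, independently for each $v\in H$, keep $X_v$ with probability $s_v$ and otherwise redraw it from $\nu_v(\cdot\mid x_{\pa(v)})$. We write $\M(\G,s,\nu)$ for the set of such $P$.
\end{definition}

This condition can be checked from $P$. Define operators on functions of $x$ by
\[
R_vf=\nu_v(x_v\mid x_{\pa(v)})\sum_{x_v}f,\qquad
N_v=s_vI+(1-s_v)R_v,\qquad
O_v=\frac{I-(1-s_v)R_v}{s_v}.
\]
Since $R_v^2=R_v$, we have $O_v=N_v^{-1}$. No vertex of a head is a parent of another, so the operators belonging to one head commute; we write $O_B=\prod_{v\in B}O_v$, and similarly $N_B$. Definition \ref{def:strength} says that $O_H\,p_{H|T}\ge0$. As $k_{D_H\setminus H}$ does not involve $x_H$, this is equivalent to
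\begin{equation}\label{eq:pos}
O_H\,k_{D_H}\ge 0\qquad\text{for every head } H.
\end{equation}

By a \emph{hidden variable distribution} for $\G$ we mean one of the form
\[
p(x)=\E\prod_{v\in V}g_v(x_v\mid x_{\pa(v)},U).
\]
Here $U$ is a finite collection of independent variables with arbitrary state spaces. The children of each are pairwise joined by bidirected edges of $\G$, and the \emph{mechanism} $g_v$ involves only those hidden variables which have $v$ as a child. A positive distribution of this form lies in $\M(\G)$ \citep{rich03}.

\begin{proposition}\label{prop:hidden}
A positive hidden variable distribution lies in $\M(\G,s,\nu)$ provided that
\begin{equation}\label{eq:doeblin}
g_v(x_v\mid x_{\pa(v)},u)\ge(1-s_v)\,\nu_v(x_v\mid x_{\pa(v)})\qquad\text{for all } v,\ x \text{ and } u.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:doeblin}) we have $g_v=N_vg_v^*$ for some mechanism $g_v^*$. Let $H$ be a head and $A=\an(H)$, and let $p_A^*$ be the distribution of $X_A$ when $g_v^*$ replaces $g_v$ for $v\in H$. Since $H$ has no children in $A$, we get $p_A=N_Hp_A^*$. Therefore $O_H\,p_{H|T}=p_A^*/p_{A\setminus H}\ge0$.
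\end{proof}

\begin{example}
If $X_v$ has $q$ states and $g_v\ge\delta$, where $0<\delta<1/q$, then (\ref{eq:doeblin}) holds with $\nu_v$ uniform and $s_v=1-q\delta$. If $X_v$ is binary, then (\ref{eq:doeblin}) holds for some $\nu_v$ exactly when no change in the hidden variables alters the probability that $X_v=1$ by more than $s_v$. The effects of the observed parents may be arbitrarily strong.
\end{example}

\section{Discarding Heads}\label{sec:main}

\begin{definition}
Let $\R$ be a family of heads, which we call \emph{retained}; the other heads are \emph{discarded}. The family is \emph{hereditary} if, for each $H\in\R$, it contains every head $H'\subseteq D_H$. Let $S$ be a random set which contains each vertex $v$ independently with probability $s_v$. Vertices in $S$ are \emph{open}, and the rest are \emph{closed}. We define
\[
\theta=\theta(\R,s)=\Pr(H\subseteq S\text{ for some discarded head }H).
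\]
\end{definition}

For instance, the heads with $|D_H|\le r$ form a hereditary family. The next two theorems together give (\ref{eq:main}).

\begin{theorem}\label{thm:upper}
Let $\G$ be an ADMG and $\R$ a hereditary family of heads. If $P,P'\in\M(\G,s,\nu)$ have the same parameters $\Lambda_H$ for every $H\in\R$, then
\[
d(P,P')\le\theta.
\]
Moreover, from $s$, $\nu$ and the retained parameters one can construct a distribution $P^\dagger$ with $d(P,P^\dagger)\le\theta$.
\end{theorem}

The proof, in Section \ref{pf:upper}, writes $P$ as a mixture indexed by the open set. The distribution $P^\dagger$ need not be Markov. To preserve the independences exactly, one may choose any one member of $\M(\G,s,\nu)$ for each attainable value of the retained parameters; the resulting sub-model has the same error bound.

\begin{theorem}\label{thm:lower}
Let $\G$ be an ADMG and $\R$ any family of heads, and let $s$ and $\gamma>0$ be given. There are finite state spaces, a baseline $\nu$, and $P,P'\in\M(\G,s,\nu)$ such that:
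\begin{enumerate}
\item[(i)] $P$ and $P'$ have the same parameters $\Lambda_H$ for every $H\in\R$, and $d(P,P')\ge\theta-\gamma$;
\item[(ii)] $d(P,Q)\ge\theta-\gamma$ for every positive distribution $Q$ with $\Lambda_H=0$ for all discarded $H$.
\end{enumerate}
If each discarded head is a connected set, then $P$ and $P'$ can be taken to be hidden variable distributions satisfying (\ref{eq:doeblin}).
\end{theorem}

This is proved in Section \ref{pf:lower}. Part (ii) does not follow from part (i), because the retained parameters of $Q$ are unrestricted and $Q$ may have extremely small cells.

\begin{example}
The graph with edges $1\rightarrow2\rightarrow4$ and $2\leftrightarrow3\leftrightarrow4$ has heads $1$, $2$, $3$, $4$, $23$ and $34$, with $D_{34}=\{2,3,4\}$. Discarding $34$ gives $\theta=s_3s_4$. Discarding both $23$ and $34$ gives $\theta=s_3(s_2+s_4-s_2s_4)$. The family which omits only $23$ is not hereditary.
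\end{example}

\subsection{Relationship To Prior Work}

Removing higher-order marginal interactions was proposed for directed acyclic graphs by \citet{rbn06}, for bidirected graphs by \citet{lmb09}, for ADMGs by \citet{er13}, and for nested Markov models by \citet{serr13}. The evidence for its adequacy in those papers is empirical, and we know of no earlier error bound for general ADMGs. \citet{bha20} give efficient learning algorithms for hidden variable models, at a cost which is exponential in the size of the largest district; Proposition \ref{prop:est} below allows districts of any size, but only for bidirected graphs and under a bound on the strength.

Treating noise as a random deletion of vertices, and then appealing to percolation, is an established device; see \citet{aharonov} for noisy quantum circuits and \citet{pw17} for the flow of information through a Bayesian network. What we add is that the components of the resulting mixture can be computed from the retained parameters, that this works for heads in any ADMG, and that the bound is exact. The mixture is a probabilistic relative of the M\"obius expansion of \citet{rich09}. Our examples use synchronization on grids \citep{abbe} and the secret sharing scheme of \citet{shamir}. The idea of using a Ramsey-type theorem against functions which each omit one variable goes back to \citet{cfl}.

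\section{Percolation Thresholds}\label{sec:thr}

Call $\G$ \emph{flat} if no vertex is a proper ancestor of another vertex in the same district. Bidirected graphs are flat, and so are the type IV chain graphs of \citet{drton09}. In a flat graph the heads are exactly the connected sets, and $D_H=H$. We call $|H|$ the \emph{order} of the parameters $\Lambda_H$, and in this section we take all the $s_v$ equal to one number $s$. If the parameters of order at most $r$ are retained, then $\theta$ becomes
\[
\theta_r=\Pr(\text{some component of $S$ has more than $r$ vertices}).
\]

Let $p_c\approx0.593$ be the critical probability for site percolation on $\Z^2$. We use two facts from \citet{kesten}. If $s<p_c$, the size of the open component containing a given site has an exponential tail. If $s>p_c$, the same holds for the closed component, even when diagonal neighbours count as adjacent.

\subsection{Below the Threshold}

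\begin{corollary}\label{cor:sub}
Let $\G$ be flat, and let $P,P'\in\M(\G,s,\nu)$ have the same parameters up to order $r$.
\begin{enumerate}
\item[(a)] If the bidirected edges form a chain, then $d(P,P')\le\theta_r\le ns^{r+1}$.
\item[(b)] If they form a graph of maximum degree $\Delta$ and $(\Delta-1)s<1$, or a subgraph of $\Z^2$ and $s<p_c$, then $d(P,P')\le\theta_r\le Cne^{-cr}$. The constants $C,c>0$ depend only on $s$ and $\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:upper} we need only bound $\theta_r$. For (a), take a union bound over intervals of $r+1$ vertices. For the first case of (b), explore the component of an open vertex by examining one neighbour at a time. If the component has more than $r$ vertices, then at least $r$ of the first $(\Delta-1)r+1$ vertices examined are open. This has exponentially small probability by Hoeffding's inequality. The second case follows from the exponential tail quoted above.
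\end{proof}

In these cases accuracy $\epsilon$ requires only order $r=O(\log(n/\epsilon))$. There are at most $n(e\Delta)^j$ connected sets of size $j$, so if the in-degrees and state spaces are bounded, the number of retained parameters is polynomial in $n/\epsilon$.

\begin{example}
On the binary chain, coded by $\pm1$, the distributions
\[
2^{-n}(1\pm s^{r+1}x_1\cdots x_{r+1})
\]
have the form (\ref{eq:chain}). To see this, let $U_1,\ldots,U_r$ be uniform signs. With probability $s$, let each of the first $r+1$ variables report the product of its parents among them, with the sign $\pm$ inserted at vertex 1; let all other reports be uniform. The two distributions agree up to order $r$ and are at distance $s^{r+1}$. Thus (a) has the correct exponential rate even for binary variables.

The bound is a worst case, and is informative mainly for long chains. In the six-variable simulation of \citet{er13}, the smallest admissible $s_v$ is the range of three uniform draws at the ends of the chain and of nine elsewhere, so that $\theta_4$ averages $0.8^4\times0.75\approx0.31$.
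\end{example}

\begin{proposition}\label{prop:est}
Let $\G$ be bidirected, let each variable have at most $q$ states, and suppose that $\G$, $s$ and $\nu$ are known. From $N$ independent observations of $P\in\M(\G,s,\nu)$ one can form an estimate $\hat P$ with
\[
\E\,d(\hat P,P)\le\theta_r+n\,(2\sqrt q/s)^r N^{-1/2}.
\]
A draw from $\hat P$ takes a number of arithmetic operations polynomial in $n$, $N$ and $q^r$.
\end{proposition}

The proof is at the end of Section \ref{pf:upper}. For fixed $q$ and $s$, in the cases covered by Corollary \ref{cor:sub}, both the sample size and the computation are polynomial in $n/\epsilon$.

\subsection{Above the Threshold}

The state spaces in Theorem \ref{thm:lower} grow with the graph. The thresholds in Corollary \ref{cor:sub} remain correct when they are not allowed to.

\begin{theorem}\label{thm:grid}
Let $\G$ be the bidirected square grid with $n$ vertices, each variable having 17 states, and fix $s>p_c$. There are $c>0$ and, for all large $n$, positive hidden variable distributions $P$ and $P'$ satisfying (\ref{eq:doeblin}) with a common baseline, which have the same parameters up to order $cn/\log n$, and for which $d(P,P')\to1$.
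\end{theorem}

\begin{theorem}\label{thm:tree}
Let $\G$ be the bidirected complete $b$-ary tree with $n$ vertices, $b\ge2$. Fix $s>1/b$ and $0<\gamma<\log(bs)/\log b$. There is a number of states $q$, independent of $n$, with the following property. For all large $n$ there are hidden variable distributions $P$ and $P'$, with every mechanism at least $(1-s)/q$, which have the same parameters up to order $n^\gamma$, and for which $d(P,P')\to1$.
\end{theorem}

The proofs are in Sections \ref{pf:grid} and \ref{pf:tree}. In each case $P$ and $P'$ have identical margins up to the stated order. No method based on those margins can distinguish them, whatever parametrization it uses. We do not determine the corresponding thresholds for binary variables.

\section{Setting Parameters to Zero}\label{sec:zero}

We now return to binary variables. On a chain, or more generally a forest, the parameters of long heads are numerically small at any strength of confounding. The argument is the classical one for functions of Markov chains \citep{birch}.

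\begin{proposition}\label{prop:decay}
Let $P$ be a binary hidden variable distribution for a bidirected forest, with all mechanisms at least $\delta>0$. If the head $H$ contains a path with $\ell\ge1$ edges, then
\[
|\lambda_H^H|\le\tfrac12(1-2\delta)^{\ell-1}\log\frac{1-\delta}{\delta}.
\]
\end{proposition}

\begin{proof}
Let $a$ and $b$ be the ends of the path, and let $U_1,\ldots,U_\ell$ be the hidden variables on its edges. Fix $x_{H\setminus\{a,b\}}$ and integrate out the other hidden variables. Up to a factor free of $x_a$ and $x_b$, the probability $p_H(x_H)$ equals
\[
\E\bigl[f_{x_a}(U_1)B_1(U_1,U_2)\cdots B_{\ell-1}(U_{\ell-1},U_\ell)\,h_{x_b}(U_\ell)\bigr].
\]
Each function here is a weighted average of a mechanism, so takes values in $[\delta,1-\delta]$. The oscillation of $\log(h_0/h_1)$ is at most $2\log\{(1-\delta)/\delta\}$. By the theorem of \citet{birkhoff}, applying a kernel with values in $[\delta,1-\delta]$ to two positive functions multiplies the oscillation of their log ratio by at most $1-2\delta$. The final oscillation bounds the conditional log odds ratio between $X_a$ and $X_b$, and $\lambda_H^H$ is one quarter of a signed average of these log odds ratios.
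\end{proof}

Define the \emph{truncation of $P$ at order $r$} to be the member of $\M(\G)$ whose parameters agree with those of $P$ up to order $r$ and vanish thereafter. Corollary \ref{cor:sub} and Proposition \ref{prop:decay} might suggest that on a chain the truncation approximates $P$ well for large $r$. The variation dependence of the ingenuous parameters can prevent this.

\begin{theorem}\label{thm:zero}
For every sufficiently large $r$ there is a binary hidden variable distribution for the bidirected chain on $r+2$ vertices, with binary hidden variables and all mechanisms at least $10^{-4}$, whose truncation at order $r$ does not exist.
\end{theorem}

The proof is in Section \ref{pf:zero}. Only three parameters are changed, and by Proposition \ref{prop:decay} each is at most $5\times0.9998^{r-1}$ in absolute value.

Theorem \ref{thm:zero} holds the low-order parameters fixed. It leaves open whether, below the percolation threshold, re-estimating them always gives a good approximation with the higher-order parameters equal to zero. Theorem \ref{thm:upper} makes no such claim: in the sub-models it provides, the discarded parameters are functions of the retained ones.

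\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:est}}\label{pf:upper}

Call a pair $(W,B)$ with $B\subseteq W\subseteq V$ \emph{admissible} if every component of $W$ is a block, and each vertex of $B$ lies in the head of its component. For such a pair put
\[
F_{W,B}=\prod_{v\notin W}\nu_v\ \prod_{D}O_{B\cap D}\,k_D,
\]
where $D$ runs over the components of $W$.

\begin{lemma}\label{lem:step}
Let $P\in\M(\G)$, and let $(W,B)$ be admissible.
\begin{enumerate}
\item[(i)] If $v\notin B$ lies in the head of a component of $W$, then $(W,B\cup\{v\})$ and $(W\setminus\{v\},B)$ are admissible, and
\[
F_{W,B}=s_vF_{W,B\cup\{v\}}+(1-s_v)F_{W\setminus\{v\},B}.
\]
\item[(ii)] $\sum_xF_{W,B}(x)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ lie in the head of a component $D$ of $W$, and let $D_1,\ldots,D_j$ be the components of $D\setminus\{v\}$. They are blocks by Lemma \ref{lem:kernel}. A vertex of $B\cap D_i$ has no proper descendant in $D$, and so lies in the head of $D_i$. This gives admissibility. We claim that, whether or not $v\in B$,
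\begin{equation}\label{eq:sum}
\sum_{x_v}O_{B\cap D}\,k_D=\prod_{i=1}^jO_{B\cap D_i}\,k_{D_i}.
\end{equation}
Indeed $\sum_{x_v}O_vf=\sum_{x_v}f$, and summation over $x_v$ commutes with $O_w$ for the other vertices $w$ of the head. The left side is therefore $O_{(B\cap D)\setminus\{v\}}\,k_{D\setminus\{v\}}$. A vertex $w\in B\cap D_i$ has no child in $D$, so $x_w$ occurs only in the factor $k_{D_i}$. This proves (\ref{eq:sum}).

For (i), apply the identity $I=s_vO_v+(1-s_v)R_v$ to the factor $O_{B\cap D}\,k_D$, and use (\ref{eq:sum}).

For (ii), sum out the variables in reverse topological order. When $v$ is reached it has no remaining proper descendants, so $x_v$ occurs in just one factor. If that factor is $\nu_v$, it sums to one. Otherwise $v$ lies in the head of its current component, and (\ref{eq:sum}) leaves an expression of the same form in the remaining variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
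We reveal the open set $S$ one vertex at a time, starting from $(W,B)=(V,\emptyset)$. While some component of $W$ has a vertex in its head which is not in $B$, examine the first such vertex $v$. If $v$ is open, add it to $B$; if it is closed, remove it from $W$. No vertex is examined twice, and the procedure depends only on $\G$ and $S$. Write $F_S$ for the function $F_{W,B}$ at termination.

Since $F_{V,\emptyset}=p$, Lemma \ref{lem:step}(i) gives
\begin{equation}\label{eq:mix}
p=\E F_S.
\end{equation}
At termination, $B\cap D$ is the whole head of each component $D$ of $W$. Hence $F_S\ge0$ by (\ref{eq:pos}), and $F_S$ is a probability distribution by Lemma \ref{lem:step}(ii).

Call $S$ \emph{good} if it contains no discarded head; this has probability $1-\theta$. The heads at termination are subsets of $S$, so when $S$ is good they are all retained. Since $\R$ is hereditary, Lemma \ref{lem:kernel}(iii) then shows that $F_S$ is determined by $s$, $\nu$ and the retained parameters.

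The mixtures (\ref{eq:mix}) for $P$ and $P'$ thus have the same component for every good $S$, and so $d(P,P')\le\theta$. For the second statement, take
\[
p^\dagger=\E\bigl[F_S\,\mathbb{I}_{\{S\text{ good}\}}\bigr]+\theta\prod_{v\in V}\nu_v. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
In a bidirected graph,
\[
F_S=\prod_{v\notin S}\nu_v\prod_CO_C\,p_C,
\]
where $C$ runs over the components of $S$. Let $\tilde p_C$ be the empirical margin, and let $\hat p^*_C$ be a probability vector nearest to $O_C\tilde p_C$ in the $\ell_1$ norm. Define $\hat P$ by the mixture (\ref{eq:mix}), using $\hat p_C^*$ in place of $O_Cp_C$ if every component has at most $r$ vertices, and using $\prod_v\nu_v$ otherwise.

The $\ell_1$ operator norm of $O_v$ is at most $2/s$, and $\E\|\tilde p_C-p_C\|_1\le(q^{|C|}/N)^{1/2}$. As $O_Cp_C$ is a probability vector,
\[
\E\,d(\hat p_C^*,O_Cp_C)\le\E\|O_C\tilde p_C-O_Cp_C\|_1\le(2\sqrt q/s)^rN^{-1/2}.
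\]
There are at most $n$ components, which gives the bound. To sample from $\hat P$, draw $S$ first, and compute $\hat p^*_C$ only for its components.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use the density Hales--Jewett theorem \citep{fk91}: for every finite alphabet $K_1$ and every $\beta>0$ there is an $\ell$ such that each subset of $K_1^\ell$ of density at least $\beta$ contains a \emph{combinatorial line}. Such a line is obtained by fixing the letters outside a non-empty set of positions, and letting one common letter in those positions run through $K_1$.

\begin{lemma}\label{lem:dhj}
Let $h\ge1$ and $0<\beta<1$. For all sufficiently large $m$ the following holds, where $F=\Z_2^m$ and $\mu$ is the uniform distribution on $K=\{y\in F^h:\sum_iy_i=0\}$. If $g>0$ on $F^h$, and $\log g$ is a sum of functions each of which omits at least one of $y_1,\ldots,y_h$, then
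\[
\sum_y\min\{\mu(y),g(y)\}\le\beta\Bigl(1+\sum_yg(y)\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose not. Then $\sum_yg(y)<1/\beta$, and the left side exceeds $\beta$. Put $\tau=\beta/(2|K|)$. The set $E=\{y\in K:g(y)\ge\tau\}$ has $\mu(E)\ge\beta/2$.

Regard $y$ as an $h\times m$ binary matrix. Then $K=K_1^m$, where $K_1$ is the set of columns of even weight. Choose $\ell$ for the alphabet $K_1$ and the density $\beta/4$. Independently and uniformly, choose $y_0\in K$ and an $\ell\times m$ binary matrix $J$ of rank $\ell$. For each $h\times\ell$ binary matrix $w$, put $\Phi(w)=y_0+wJ$.

If $w\in K_1^\ell$, then $\Phi(w)$ is uniform on $K$. So with probability at least $\beta/4$, the set $\Phi^{-1}(E)$ has density at least $\beta/4$ in $K_1^\ell$. If $w\notin K_1^\ell$, then $\Phi(w)$ is uniform on the $(2^m-1)|K|$ points outside $K$, and Markov's inequality gives
\[
\Pr\{g(\Phi(w))\ge\tau\}\le\frac{2}{\beta^2(2^m-1)}.
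\]
There are fewer than $2^{h\ell}$ such $w$. For large $m$ we can therefore fix $\Phi$ so that $\Phi^{-1}(E)$ contains a combinatorial line, and $g(\Phi(w))<\tau$ for all $w\notin K_1^\ell$.

Write the line as $\{w_0+\alpha z^\top:\alpha\in K_1\}$, where $z\ne0$, and put $y^\alpha=\Phi(w_0+\alpha z^\top)$ for every $\alpha\in\Z_2^h$. Row $i$ of $y^\alpha$ depends only on $\alpha_i$, so the hypothesis on $\log g$ gives
\[
\sum_\alpha(-1)^{|\alpha|}\log g(y^\alpha)=0.
\]
But $g(y^\alpha)\ge\tau$ when $\alpha$ has even weight, and $g(y^\alpha)<\tau$ when it has odd weight. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\D$ be the set of discarded heads, and let $F=\Z_2^m$, $a\in F$ and $0<\epsilon<1$. Independently for each $H\in\D$, let $Z_H$ equal $a$ with probability $1-\epsilon$, and be uniform on $F$ otherwise. Let $(Y_{v,H})_{v\in H}$ be uniform on $F^H$ subject to having sum $Z_H$. Draw the open set $S$ independently, and put
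\[
X_v=\begin{cases}(Y_{v,H}:v\in H\in\D)&\text{if }v\in S,\\ *&\text{otherwise.}\end{cases}
\]
Call the resulting distribution $P_a$. Any proper subfamily of $(Y_{v,H})_{v\in H}$ is uniform, so each margin has the form
\begin{equation}\label{eq:margin}
p_M(x_M)=\prod_{v\in M}c_v(x_v)\prod_{H\in\D,\ H\subseteq M}\psi_H(x_H).
\end{equation}
Here $c_v>0$ does not depend on $a$. The factor $\psi_H$ equals $1$ if $x_v=*$ for some $v\in H$, and otherwise equals $\epsilon+(1-\epsilon)2^m\mathbb{I}_{\{\sum_vy_{v,H}=a\}}$. In particular $P_a$ is positive.

Suppose that $A$ and $B$ are m-separated given $C$. Any two vertices of a head $H$ are joined by a bidirected path in $\an(H)$. By (M2), a head contained in $A\cup B\cup C$ therefore cannot meet both $A$ and $B$. So (\ref{eq:margin}) gives $X_A\indep X_B\mid X_C$, and $P_a\in\M(\G)$. For any head $H$ with tail $T$, the set $S\cap H$ is independent of $(Y,X_T)$. Hence $P_a\in\M(\G,s,\nu)$, where each $\nu_v$ is the point mass at $*$.

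If $H$ is connected, we can generate the $Y_{v,H}$ by placing independent uniform elements of $F$ on the edges of a spanning tree of $H$. Each vertex takes the sum over its incident edges, and one vertex also adds $Z_H$. This proves the last sentence of the theorem.

(i) Take $P=P_0$ and $P'=P_a$ with $a\ne0$. Let $H'$ be a retained head with tail $T'$, and let $H'\subseteq L\subseteq M=H'\cup T'$. The term $\log\psi_H$ contributes to $\lambda_L^M$ only if $L\subseteq H\subseteq M$. Each vertex of $T'$ is a proper ancestor of a vertex of $H'$, so this forces $H=H'$, which is impossible as $H$ is discarded. The retained parameters therefore do not depend on $a$.

The set $S$ can be read from $X$. With probability $\theta$ it contains a discarded head, and for the first such head $H$ we can also read $Z_H$. Thus $d(P,P')\ge(1-\epsilon)\theta$.

(ii) Let $\bar P$ be the distribution obtained with $a=0$ and $\epsilon=0$, so that $d(P,\bar P)\le\epsilon|\D|$. We have
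\[
1-d(\bar P,Q)=\sum_x\min\{\bar p(x),q(x)\}\le1-\theta+\sum_{H\in\D}o_H.
\]
Here, with $M=H\cup T$, the quantity $o_H$ is the sum of $\min\{\bar p_M,q_M\}$ over those $x_M$ in which no vertex of $H$ shows $*$.

Write such an $x_M$ as $(y,z)$, where $y=(y_{v,H})_{v\in H}$ and $z$ collects the other co-ordinates. Then $\bar p_M(y,z)=\mu(y)\bar p(z)$, with $\mu$ as in Lemma \ref{lem:dhj}. Since $\Lambda_H=0$ under $Q$, the function $\log q_M$ is a sum of terms each omitting some variable in $H$. Choose $m$ large enough for the lemma to hold for every $h\le n$, and apply it to $g=q_M(\cdot,z)/\bar p(z)$ whenever $\bar p(z)>0$. This gives
\[
o_H\le\beta\sum_z\Bigl\{\bar p(z)+\sum_yq_M(y,z)\Bigr\}\le2\beta.
\]
Hence $d(P,Q)\ge\theta-(2\beta+\epsilon)|\D|$. Taking $\beta$ and $\epsilon$ small completes both parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grid}}\label{pf:grid}

Let the grid have side $L$, so that $n=L^2$. Put $w=\lceil C\log n\rceil$ and $J=\lfloor L/(w+1)\rfloor$. Take $J$ horizontal strips of $w$ rows each, with consecutive strips separated by a single row. From the $j$th separating row keep only the rightmost $w$ vertices if $j$ is odd, and the leftmost $w$ if $j$ is even. The strips and the kept vertices form a winding corridor $W$.

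Let $A$ be the left side of the first strip, and let $B$ be the side of the last strip remote from its entrance. A path from $A$ to $B$ within $W$ crosses the middle $L-2w$ columns of every strip. It therefore has at least $J(L-2w)>cn/\log n$ vertices.

If $C$ is large then, with probability tending to one, no closed component has $w$ or more vertices, even allowing diagonal adjacency. A rectangle with no open crossing between two opposite sides has a closed crossing of this kind between the other two. So every strip is crossed lengthwise by an open path, and so is each $w\times(2w+1)$ rectangle joining consecutive strips. These paths meet, and thus an open path in $W$ joins $A$ to $B$.

For $a\in\Z_2$, define $P_a$ as follows. Put an independent uniform bit $U_e$ on each edge inside $W$. Let $\sigma_v=0$ on $A$, let $\sigma_v=a$ on $B$, and elsewhere let $\sigma_v$ be a uniform bit private to $v$. An open vertex $v$ reports $U_e+\sigma_v$ for each incident edge $e$ inside $W$, padded with private uniform bits to make four bits in all. A closed vertex reports $*$. There are 17 states, and (\ref{eq:doeblin}) holds with $\nu_v$ the point mass at $*$.

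The two reports on an edge $vv'$ with open ends sum to $\sigma_v+\sigma_{v'}$. Adding these along an open path from $A$ to $B$ reveals $a$, and so $d(P_0,P_1)\to1$.

Now let $|M|\le cn/\log n$, and let $K$ be the union of the components of $M\cap W$ which meet $B$. Then $K\cap A=\emptyset$. Flip $\sigma_v$ for $v\in K$, and flip $U_e$ for each edge inside $W$ with an end in $K$. This leaves $X_M$ unchanged, and exchanges the distributions for $a=0$ and $a=1$ of the variables on which $X_M$ depends. Hence $P_0$ and $P_1$ have the same margin on $M$.

Finally, flip each reported bit independently with probability $n^{-2}$. This makes both distributions positive, and preserves (\ref{eq:doeblin}) and the equality of the margins. It changes the distance by at most $8/n$. \qed

\subsection{Proof of Theorem \ref{thm:tree}}\label{pf:tree}

\paragraph{Constants.}
Choose $\gamma'>\gamma$ with $b^{\gamma'}<bs$. A \emph{unit} consists of a vertex, its \emph{root}, together with the next $L-1$ generations below it. A unit has fewer than $m=b^L$ vertices, and $m$ edges leave it downwards; call these its \emph{exits}.

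Let $Z$ count the exits for which all $L$ vertices on the path from the root are open. This is the $L$th generation of a branching process with bounded offspring and mean $bs>1$, so $\E Z^2=O((bs)^{2L})$. By the Paley--Zygmund inequality there is $\alpha>0$, independent of $L$, such that $\Pr\{Z\ge(bs)^L/2\}\ge4\alpha$. In particular $\alpha\le s$. Put $K=\lfloor\alpha(bs)^L/4\rfloor$, and fix $L$ so large that
\begin{equation}\label{eq:gw}
K\ge b^{\gamma'L}\qquad\text{and}\qquad\Pr\{\mathrm{Bin}(Z,\alpha)\ge K+1\}\ge2\alpha.
\end{equation}
Let $F$ be a finite field with more than $m$ elements, and label the exits by distinct non-zero $j\in F$. Identify $F^m$ with a subset of the $q$ states. Take $q$ so large that $\epsilon=|F|^m/q$ is at most $\alpha/(4m^3)$.

\paragraph{Construction.}
A subtree of height $tL$ divides into $t$ layers of units and a final layer of leaves. Each unit root or leaf $u$ holds a value $\sigma_u\in F$. At the top this value is prescribed; elsewhere it is a uniform hidden variable on the edge above $u$. A leaf reports its value.

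A unit root $u$ privately draws a uniform polynomial $f$ of degree less than $K$, subject to $f(0)=\sigma_u$. Suppose that exit $j$ is reached by the path $u=v_1,\ldots,v_L$, and leads to the vertex $u_j$. Put independent uniform hidden variables $W_{j,1},\ldots,W_{j,L-1}\in F$ on the edges of this path, and set $W_{j,0}=f(j)$ and $W_{j,L}=\sigma_{u_j}$. In its $j$th co-ordinate, $v_i$ reports $W_{j,i-1}-W_{j,i}$. These $L$ reports sum to $f(j)-\sigma_{u_j}$.

Unused co-ordinates are zero, so every report lies in $F^m$. Let $X_v$ be the report if $v$ is open, and uniform on the $q$ states if $v$ is closed. Every mechanism is then at least $(1-s)/q$.

\paragraph{Small margins.}
We claim that the reports on a set $M$ of fewer than $K^t$ vertices have a distribution which does not depend on the value at the top. For $t=0$ the set is empty.

For $t\ge1$, call an exit of the top unit \emph{heavy} if at least $K^{t-1}$ vertices of $M$ lie below it. At most $K-1$ exits are heavy. For each exit $j$, group the $L$ reports for that exit with the reports of the vertices of $M$ below it. Given $f$, these groups are independent, and the distribution of the $j$th depends only on $f(j)$.

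If $j$ is not heavy then, by induction, the reports of the vertices of $M$ below it are independent of $\sigma_{u_j}$. The $L$ reports for the exit are then uniform and independent of them, whatever the value of $f(j)$. The values of $f$ at the heavy exits are independent and uniform, whatever the value of $f(0)$. This proves the claim.

\paragraph{Decoding.}
We define a decoder for $\sigma_u$, which may decline to answer. Call a state \emph{valid} if it lies in $F^m$. At a leaf, read the value if the state is valid, and decline otherwise. At a unit root, compute a candidate for $f(j)$ from each exit whose path shows only valid states and whose lower decoder answers. If there are at least $K+1$ candidates, and they all lie on one polynomial of degree less than $K$, return its value at zero. Otherwise decline.

We show by induction on $t$ that, for any value of $\sigma_u$, the decoder is wrong with probability at most $2m\epsilon$ and right with probability at least $\alpha$. This holds at a leaf. In a unit, the outcomes (right, wrong or declined) of the $m$ lower decoders are independent of one another, and of which vertices in the unit are open.

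A wrong answer requires either a closed vertex in the unit showing a valid state, or two wrong lower decoders; otherwise $K$ correct candidates determine $f$. Its probability is at most
\[
m\epsilon+m^2(2m\epsilon)^2\le2m\epsilon.
\]
The answer is right if $K+1$ exits have an open path and a correct lower decoder, no closed vertex in the unit shows a valid state, and no lower decoder is wrong. By (\ref{eq:gw}), this has probability at least $2\alpha-m\epsilon-2m^2\epsilon\ge\alpha$.

\paragraph{Conclusion.}
Let the tree have height $h$, and put $t=\lfloor\gamma(h+1)/(\gamma'L)\rfloor+1$. Then $K^t>b^{\gamma(h+1)}\ge n^\gamma$, and $h-tL\to\infty$. Use independent copies of the construction in the $b^{h-tL}$ subtrees of height $tL$, and let the remaining variables be uniform. Give every copy the top value $0$ under $P$, and $1$ under $P'$.

All margins of at most $n^\gamma$ variables agree. Each copy is decoded correctly with probability at least $\alpha$, and wrongly with probability at most $2m\epsilon\le\alpha/2$. A majority vote between the answers $0$ and $1$ therefore distinguishes $P$ from $P'$ with probability tending to one. \qed

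\subsection{Proof of Theorem \ref{thm:zero}}\label{pf:zero}

The example is built from the matrices
\[
A_0=\begin{pmatrix}1-\epsilon&1-\sigma^2\\ \epsilon&1-\epsilon\end{pmatrix},\qquad
A_1=\begin{pmatrix}\epsilon&\sigma^2\\ 1-\epsilon&\epsilon\end{pmatrix},\qquad
\epsilon=10^{-4},\quad\sigma=\tfrac15.
\]
For $z\in\{0,1\}^m$, let $M_z=A_{z_1}\cdots A_{z_m}$ and $|z|=\sum_iz_i$. Write $\|M\|$ for the sum of the entries of $M$. Below, $c$ and $C$ denote positive constants which do not depend on $m$.

\begin{lemma}\label{lem:matrix}
The sign of $\det M_z$ is $(-1)^{|z|}$, and
\[
\sum_z\frac{|\det M_z|}{\|M_z\|^2}\ge c\,1.3^m,\qquad
\sum_z\frac{\min_y\|M_y\|}{\|M_z\|}\le C\,1.21^m.
\]
\end{lemma}

\begin{proof}
We have $\det A_0\ge0.999$ and $\det A_1\le-0.999\sigma^2$. This gives the sign, and also $|\det M_z|\ge0.999^m\sigma^{2|z|}$.

With $w=(1,0.1)^\top$, direct calculation shows that $A_0w\le1.1w$ and $A_1^2w\le1.1\sigma^2w$ entrywise. If $z$ is a concatenation of the words $0$ and $11$, it follows that $\|M_z\|\le11\times1.1^m\sigma^{|z|}$. The number of such $z$ satisfies the Fibonacci recursion, and is at least $1.6^{m-1}$. Since $1.6\times0.999/1.21>1.3$, the first inequality follows.

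The Perron root of $A_1$ is $\rho=\epsilon+\sigma\sqrt{1-\epsilon}$, and $c\rho^j\le\|A_1^j\|\le C\rho^j$. As $A_0\ge(1-\epsilon)I$ entrywise, we have $\|M_z\|\ge c(1-\epsilon)^{m-|z|}\rho^{|z|}$. Also $\min_y\|M_y\|\le\|A_1^m\|\le C\rho^m$. By the binomial theorem, the second sum is at most $C\{1+\rho/(1-\epsilon)\}^m\le C\,1.21^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Put $n=r+2$ and $m=r-2$. Code $X_1$, $X_2$, $X_{n-1}$ and $X_n$ by $\pm1$, and write $Z=(X_3,\ldots,X_{n-2})\in\{0,1\}^m$. In (\ref{eq:chain}), let the $U_i$ be uniform signs. With $t=0.01$, take
\[
g_1(x\mid U_1)=\tfrac12\bigl(1+\tfrac12xU_1\bigr),\qquad
g_2(x\mid U_1,U_2)=\tfrac12\bigl\{1+2txU_2(1+U_1)\bigr\}.
\]
Define $g_n$ and $g_{n-1}$ by the same formulae, with $U_{n-1}$ and $U_{n-2}$ in place of $U_1$ and $U_2$. For $3\le i\le n-2$, let $g_i(x\mid U_{i-1},U_i)=A_x(U_{i-1},U_i)$, with rows and columns indexed by $+1,-1$. All these probabilities are at least $10^{-4}$, and $\E X_1=0$.

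The joint distribution of $(U_2,Z,U_{n-2})$ is $2^{-m-1}M_z(u,u')$. Hence
\[
p(z)=2^{-m-1}\|M_z\|,\qquad
c_z:=\mathrm{Cov}(U_2,U_{n-2}\mid Z=z)=\frac{4\det M_z}{\|M_z\|^2}.
\]
Let $\phi_z(a,a')=\E[(1+aU_2)(1+a'U_{n-2})\mid Z=z]$. For $|a|\le3t$ and $|a'|\le2t$ we have
\[
0.95\le\phi_z\le1.06,\qquad \frac{\partial^2\log\phi_z}{\partial a\,\partial a'}=\frac{c_z}{\phi_z^2}.
\]
The margin of $P$ on $H=\{1,\ldots,n-1\}$ is
\[
p_H(x_H)=\tfrac18\,p(z)\,\phi_z\bigl(tx_2(2+x_1),\,2tx_{n-1}\bigr).
\]
Put $\chi=x_1x_2x_{n-1}(-1)^{|z|}$, so that $\lambda_H^H$ is a non-zero multiple of $\sum\chi\log p_H$. Summing first over $x_1$, $x_2$ and $x_{n-1}$ gives
\begin{equation}\label{eq:big}
\sum_{x_H}\chi\log p_H=\sum_z(-1)^{|z|}c_z\int_{t\le|a|\le3t}\int_{|a'|\le2t}\frac{da'\,da}{\phi_z(a,a')^2}\ \ge\ c\,1.3^m,
\end{equation}
where we have used Lemma \ref{lem:matrix}; every term of the sum over $z$ is positive.

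Suppose that the truncation $Q$ exists. By Lemma \ref{lem:kernel}, $Q$ and $P$ have the same margin on each interval of at most $r$ vertices. Both are Markov, so they agree on every proper subset of $H$. Therefore $q_H=p_H+\delta\chi$ for some number $\delta$.

Let $z^*$ minimize $p(z)$, and suppose that $8|\delta|\le0.6\,p(z^*)$. Then $|\delta|/p_H(x_H)\le\frac23p(z^*)/p(z)$. Since $|\log(1+y)|\le3|y|$ for $|y|\le\frac23$, Lemma \ref{lem:matrix} gives
\[
\Bigl|\sum_{x_H}\chi\log q_H-\sum_{x_H}\chi\log p_H\Bigr|\le16\sum_z\frac{p(z^*)}{p(z)}\le C\,1.21^m.
\]
But $\sum\chi\log q_H=0$, and this contradicts (\ref{eq:big}) once $m$ is large. So $8|\delta|>0.6\,p(z^*)$.

Under $P$, the conditional mean of $X_1X_2X_{n-1}$ given $Z=z^*$ is at most $2t^2$ in absolute value. Under $Q$ it is shifted by $\pm8\delta/p(z^*)$. Thus
\[
\bigl|\E_Q[X_1X_2X_{n-1}\mid Z=z^*]\bigr|>\tfrac12.
\]
The same argument applies to the head $\{2,\ldots,n\}$, with the roles of $a$ and $a'$ exchanged, and gives
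\[
\bigl|\E_Q[X_2X_{n-1}X_n\mid Z=z^*]\bigr|>\tfrac12.
\]
Any two random signs satisfy $|\E\,\xi\xi'|\ge|\E\,\xi|+|\E\,\xi'|-1$. It follows that $\E_Q[X_1X_n\mid Z=z^*]\ne0$.

In the chain model, however, $X_1$ is independent of $(Z,X_n)$, and $\E_QX_1=\E_PX_1=0$. This contradiction shows that $Q$ does not exist.
\end{proof}

\end{document}
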